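# RELAXATION OF STEADY THREE-DIMENSIONAL FLOWS AT VANISHING VISCOSITY BELOW THE ENERGY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stationary Navier-Stokes system with no-slip walls is considered in a bounded three-dimensional Lipschitz domain that is not a body of revolution. Let $1<r<2$ and $r'=r/(r-1)$. For $r'\le q<\infty$, a solenoidal velocity $u$ and a force $z$ are a strong $L^r\times L^q$ limit of smooth solutions, as the viscosity vanishes, if and only if $\int z\cdot u\ge0$. For $1<q<r'$ every such pair is a limit. Both statements fail for $r\ge2$. Consequently, problems with an unconstrained distributed control and a cost of $(r,q)$-growth, $q>r'$, converge to a linear problem over Young measures. For the latter, a maximum principle is necessary and sufficient, with no smallness of the data.

**Keywords:** Navier-Stokes equations, vanishing viscosity, optimal control, relaxation, energy inequality, maximum principle, sufficiency.

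## Introduction

We study the distributed control of steady flows at large Reynolds numbers. Optimality conditions for the stationary Navier-Stokes system can be found in [1, 6, 13], among others; they are necessary or local. Málek and Roubíček [10] obtained a global condition. They relaxed the controls and showed that, for quadratic tracking at a small Reynolds number, the cost becomes convex and the maximum principle sufficient. This leaves the question of global optimality when convection dominates.

Our goal is to answer it in the limit of vanishing viscosity, for costs that grow less than quadratically in the velocity. To this end we determine the limits of the whole set of pairs (state, control). Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain that is not a body of revolution, and let $1<r<2$ and $r'\le q<\infty$. Theorem 1 says that the strong $L^r\times L^q$ limits of steady flows and their driving forces are exactly the pairs with

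$$u\in L^r_{\rm DIV}(\Omega),\qquad \int_\Omega z\cdot u\,\mathrm dx\ge0 .$$

Thus the momentum equation is lost, although both velocities and forces converge strongly. Only the sign of the power remains. In particular, any solenoidal field can be tracked in $L^r$ by a force that is arbitrarily small in $L^q$. For $q>r'$ and the costs described in Section 1, the limit control problem is convex, and Theorem 2 characterizes its solutions by a maximum principle.

The closest results known to us concern rough solutions. Convex integration gives many weak steady solutions of the Euler equations [3] and of the Navier-Stokes equations [9, 16]. In particular, Zhao [16] proves that unforced distributional solutions supported in a ball are dense among solenoidal fields in $L^r$ for $r<2$, but not in $L^2$. Those solutions lie outside $W^{1,2}$ and so are not admissible states. Mollifying them controls the residual force only in a negative Sobolev norm. Our flows are smooth, obey the energy identity, and have a residual that is small in any prescribed $L^q$, $q<\infty$. When the power is positive, their dissipation does not vanish. Anomalous dissipation for evolutionary flows with specially designed forces is known [2, 7], with bounded velocities and better convergence of the forces. Here both the limit flow and the limit force are prescribed.

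The paper is arranged as follows. Section 1 states the problem. Sections 2 and 3 show that thin fast sheets of fluid can carry any balanced load, as a solid would. Section 4 replaces a given flow by one long closed tube, in the spirit of Smirnov's decomposition [15] and Shnirelman's permutations of cubes [14]. Section 5 builds an energy sink, using the variables of von Mises [11]. These parts are assembled in Section 6, and Section 7 returns to optimal control.

We do not identify the limit for quadratic tracking or for pointwise bounded forces, both of which occur in [10]. We also claim no uniform bound on the kinetic energy of the flows constructed.

## 1. AN OPTIMAL-CONTROL PROBLEM

Throughout, $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain such that

$$\text{no nonzero rigid motion } x\mapsto a+b\times x \text{ is tangent to }\partial\Omega\text{ almost everywhere.}\tag{1.1}$$

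This is what we mean by not being a body of revolution. Unless stated otherwise, $1<r<2$ and $1<q<\infty$.

We write $\|\cdot\|_q$ for the $L^q$-norm, $(f,g)=\int f\cdot g\,\mathrm dx$, and $N(u)=(u\cdot\nabla)u$. The space $\mathcal V(O)$ consists of the smooth solenoidal fields with compact support in an open set $O$. The closures of $\mathcal V(\Omega)$ in $L^r$ and $W^{1,2}$ are $L^r_{\rm DIV}(\Omega)$ and $W^{1,2}_{0,\rm DIV}(\Omega)$.

For a viscosity $\mu>0$, the state equation is

$$N(u)-\mu\Delta u+\nabla p=z\quad\text{on }\Omega,\qquad u\in W^{1,2}_{0,\rm DIV}(\Omega),\tag{1.2}$$

understood in the sense of distributions. If $z\in L^2$, testing by $u$ gives

$$\mu\|\nabla u\|_2^2=(z,u).\tag{1.3}$$

We consider the problem

$$(\mathcal P_\mu)\qquad\begin{cases}\text{Minimize}& J(u,z):=\displaystyle\int_\Omega h(x,u(x),z(x))\,\mathrm dx\\ \text{subject to}&(1.2),\quad z\in L^q(\Omega;\mathbb R^3).\end{cases}$$

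Here $h$ is a Carathéodory function which, for some $a\in L^1(\Omega)$ and $c_0,c_1>0$, satisfies

$$c_0(|v|^r+|s|^q)-a(x)\le h(x,v,s)\le c_1(|v|^r+|s|^q)+a(x).\tag{1.4}$$

No convexity of $h$ is assumed.

**Remark 1.** For small $\mu$ the state need not be determined by the control. As in [1], the minimization runs over all pairs satisfying (1.2).

## 2. PLANAR STRESSES

In this section all fields are defined on $\mathbb R^2$. For a compactly supported vector distribution $F$, put

$$[F]:=\inf_{\pi\in L^q(\mathbb R^2)}\big(\|F-\nabla\pi\|_q+\|\pi\|_q\big).\tag{2.1}$$

We call $F$ *attainable* in an open set $O$ if

$$\inf_{V\in\mathcal V(O)}\big([N(V)-F]+\|V\|_r+|\operatorname{supp}V|\big)=0 .$$

Attainability in $O$ passes to limits in $[\cdot]$. It also passes to finite sums of distributions that are attainable in disjoint open subsets of $O$.

For a smooth Jordan domain $D$ with boundary curvature $\kappa$, put $F_D:=\kappa\nabla1_D$. This is the curvature vector of $\partial D$ times arc length. If $\kappa$ is extended smoothly to $\mathbb R^2$, then

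$$F_D=\nabla(\kappa1_D)-1_D\nabla\kappa .\tag{2.2}$$

Hence $F_D$ is continuous in $[\cdot]$ under smooth deformations of $D$.

**Lemma 1.** *Let $D_1,\dots,D_n$ be smooth Jordan domains, any two of which are nested or disjoint, and let $c_i\ge0$. Then $\sum c_iF_{D_i}$ is attainable in every open set containing all the curves $\partial D_i$.*

*Proof.* Push each boundary inwards by a small distance, using a larger distance for the smaller of two nested domains. The curves become disjoint, so it suffices to treat one term $cF_D$.

Let $d$ be the signed distance from $\partial D$, positive in $D$. Near $\partial D$, extend the curvature by $\kappa=-\Delta d$. Take $b\in C_c^\infty(-1,1)$ with $\int b^2=c$, and put

$$V=\delta^{-1/2}b(d/\delta)\nabla^\perp d,\qquad B(t)=\int_{-1}^tb^2 .$$

Then $V$ is solenoidal and $N(V)=\kappa\nabla\big(B(d/\delta)\big)$. The function $e=B(d/\delta)-c1_D$ is bounded and supported in $\{|d|\le\delta\}$, and

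$$N(V)-cF_D=\nabla(\kappa e)-e\nabla\kappa .$$

So $[N(V)-cF_D]=O(\delta^{1/q})$. Finally, $|\operatorname{supp}V|=O(\delta)$ and $\|V\|_r=O(\delta^{1/r-1/2})$, which tends to zero because $r<2$. ∎

Now let $(t,s)$ be orthogonal coordinates ranging over a rectangle, with metric $h_1^2\,\mathrm dt^2+h_2^2\,\mathrm ds^2$. Let $\tau=h_1\nabla t$, so that $(\tau\cdot\nabla)\tau=-h_1^{-1}\partial_sh_1\nabla s$. For a smooth function $\alpha$ with compact support in this chart,

$$L(\alpha):=\operatorname{div}\Big(\frac\alpha{h_2}\,\tau\otimes\tau\Big)=\frac{\partial_t\alpha}{h_2}\nabla t+\omega\alpha\nabla s,\qquad \omega:=-\frac{\partial_sh_1}{h_1h_2}.\tag{2.3}$$

Take $\pi=0$ or $\pi=\alpha/h_2$ in (2.1). For $\alpha$ supported in a fixed compact set, this gives

$$[L(\alpha)]\le C\big(\|\alpha\|_q+\min\{\|\partial_t\alpha\|_q,\|\partial_s\alpha\|_q\}\big).\tag{2.4}$$

**Lemma 2.** *If $\alpha\ge0$, then $L(\alpha)$ is attainable in every neighbourhood of $\operatorname{supp}\alpha$.*

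*Proof.* By (2.4), we may replace $\alpha$ by $\sum_ia_i(t)\alpha(t_i,s)$. Here the $t_i$ are the midpoints of a fine partition, and the $a_i$ are cutoffs with disjoint supports approximating the characteristic functions of its intervals. After a translation, it therefore suffices to treat

$$\alpha=a(t)b(s),\qquad a(t)=\int_{|t|}^\infty\varrho(v)\,\mathrm dv,\qquad b\ge0,\quad 0\le\varrho\in C_c^\infty(0,\infty).$$

Fix a smooth unit-speed arc $l\mapsto(X(l),Y(l))$ from $(0,-1)$ to $(0,1)$ whose tangent angle $\vartheta$ increases strictly from $0$ to $\pi$. We require its curvature $k=\vartheta'$ to vanish to infinite order at both ends. By flattening the ends of a semicircle, we can make $\eta:=\|k-1\|_{L^q(\mathrm dl)}$ as small as we like.

Put $s_j=2j\delta$. Let $D_{j,v}$ be the domain bounded by the two legs $\{s=s_j\pm\delta,\ |t|\le v\}$ and the two caps

$$l\mapsto\big(\pm(v+\delta e_\pm X(l)),\ s_j+\delta Y(l)\big),\qquad e_\pm=(h_2/h_1)(\pm v,s_j).$$

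For small $\delta$, these smooth domains increase with $v$, and they are disjoint for different $j$. By Lemma 1 and approximation by Riemann sums,

$$F_\delta:=\delta\sum_jb(s_j)\int\varrho(v)F_{D_{j,v}}\,\mathrm dv=:A\nabla t+B\nabla s$$

is attainable in the given neighbourhood. We compare $F_\delta$ with (2.3). By symmetry it is enough to consider $t\ge0$.

Rescaled by $\delta$, the metric near a cap differs from a constant one by $O(\delta)$. Hence the curvature of the right cap is

$$\kappa=\frac{k(l)+O(\delta)}{\delta\,h_2(v,s_j)},$$

and the remainder has the same bound after differentiation in $v$. Invert $t=v+\delta e_+X(l)$ for fixed $l$, and put

$$G_j(t,l):=\delta\,b(s_j)\varrho(v)\,\kappa\,\frac{\partial v}{\partial t}=\frac{b(s_j)\varrho(t)k(l)}{h_2(t,s_j)}+O(\delta).$$

This expansion holds in $C^1$ with respect to $t$.

Only the caps contribute to $\partial_t1_{D_{j,v}}$. Therefore, at $s=s_j+\delta Y(l)$,

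$$A=-G_j=k(l)\,h_2^{-1}\partial_t\alpha+O(\delta),$$

and so $\|A-h_2^{-1}\partial_t\alpha\|_q\le C\eta+O(\delta)$.

The distribution $\partial_s1_D$ is the measure $\mathrm dt$ on the positively oriented curve $\partial D$. Thus, for fixed $t$, the contribution of the index $j$ to $B$ is a measure on $[s_j-\delta,s_j+\delta]$ with two parts:

- The legs give a point mass $\delta\,b(s_j)a(t)\omega$ at each endpoint.
- The cap gives the image of $\delta e_+G_jX'\,\mathrm dl$ under $l\mapsto s_j+\delta Y(l)$.

Since $\int kX'\,\mathrm dl=\int\vartheta'\cos\vartheta\,\mathrm dl=0$, the second part has total mass $O(\delta^2)$. Subtract $\omega\alpha\,\mathrm ds$ on the same interval. The difference has variation $O(\delta)$ and total mass $O(\delta^2)$, and so does its $t$-derivative.

There are $O(1/\delta)$ intervals. Hence the primitive $\pi$ of $B-\omega\alpha$ with respect to $s$ satisfies $|\pi|+|\partial_t\pi|=O(\delta)$, and

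$$(B-\omega\alpha)\nabla s=\nabla\pi-\partial_t\pi\,\nabla t .$$

Multiplying $\pi$ by a fixed cutoff in the chart, we obtain $[F_\delta-L(\alpha)]\le C\eta+O(\delta)$. Let $\delta\to0$ and then $\eta\to0$. ∎

**Lemma 3.** *Let $T=\sum_{i=1}^na_i\,\xi_i\otimes\xi_i$, with constant unit vectors $\xi_i$ and $0\le a_i\in C_c^\infty(O)$. Then $\operatorname{div}T$ is attainable in $O$.*

*Proof.* We first find a smooth symmetric $T_1$, compactly supported in $O$, such that $\operatorname{div}T_1=\operatorname{div}T$ and $\|\lambda_{\min}(T_1)\|_q$ is arbitrarily small. The terms are added one at a time.

Suppose $T'$ has been constructed and $a\,\xi\otimes\xi$ is the next term. Take a smooth periodic $\beta\ge0$ with mean one, supported in a small part of the period, and a periodic $\psi$ with $\psi''=\beta-1$. Put

$$T''=T'+a\,\xi\otimes\xi+\nabla^\perp\nabla^\perp\big(k^{-2}a\,\psi(k\xi^\perp\cdot x)\big)=T'+a\,\beta(k\xi^\perp\cdot x)\,\xi\otimes\xi+O(1/k).$$

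The Airy term $\nabla^\perp\nabla^\perp(\cdot)$ is divergence-free. The least eigenvalue of $T'+a\beta\,\xi\otimes\xi$ lies between $\lambda_{\min}(T')$ and $\xi^\perp\cdot T'\xi^\perp$, and it equals $\lambda_{\min}(T')$ where $\beta=0$. So $\lambda_{\min}$ changes arbitrarily little in $L^q$ at each step. This gives $T_1$.

Write $T_1=\lambda_{\min}I+S$. Then $[\operatorname{div}T-\operatorname{div}S]\le\|\lambda_{\min}\|_q$. Moreover, $S=\sigma\,\tau\otimes\tau$ with $\sigma\ge0$, and $S$ is Lipschitz continuous and smooth on $\{\sigma>0\}$. Let $\chi$ be a cutoff vanishing near $0$ and equal to $1$ on $[1,\infty)$. Then $\chi(\sigma/\delta)S\to S$ in $W^{1,q}$, because $\nabla S=0$ a.e. on $\{\sigma=0\}$. We may thus assume that $S$ is smooth and that the line field $\tau$ is smooth near its support.

Locally, first integrals of $\tau^\perp$ and $\tau$ form orthogonal coordinates $(t,s)$ as in (2.3). Cover $\operatorname{supp}S$ by finitely many open coordinate rectangles $Q_j$, each relatively compact in its chart.

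Consider a side $\{t=t_0\}$ of one of them. Multiply $S$ by $1-\varphi\,\zeta((t-t_0)/\delta)$, where the cutoff $\varphi$ equals $1$ near that side and the cutoff $\zeta$ equals $1$ near $0$. By (2.4) with the $s$-derivative, $\operatorname{div}S$ changes arbitrarily little in $[\cdot]$. For a side $\{s=s_0\}$, use the $t$-derivative instead.

After finitely many such cuts, $S$ vanishes near every $\partial Q_j$. It is then the sum of its restrictions to the sets $Q_j\setminus\bigcup_{i<j}Q_i$. These restrictions are smooth and have disjoint supports, and Lemma 2 applies to each. ∎

## 3. LOADS CARRIED BY THIN SHEETS

We return to three dimensions. A field $g\in L^q(G)$ is said to be *carried* in an open set $G$ if

$$\inf\big\{\|N(W)+\nabla\pi-g\|_q+\|W\|_r;\ \ W\in\mathcal V(G),\ \pi\in C_c^\infty(G)\big\}=0.\tag{3.1}$$

This property passes to $L^q$-limits and to finite sums over disjoint open subsets. It is unaffected by adding the gradient of a function in $C_c^\infty(G)$.

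**Lemma 4.** *Let $T$ be a smooth symmetric tensor field with compact support in $G$ and with $T_{13}=T_{23}=0$. Then $\operatorname{div}T$ is carried in $G$.*

*Proof.* Write $x=(x',x_3)$. Let $Q\subset\mathbb R^2$ be open, let $I$ be an open interval, and let $\chi\in C_c^\infty(I)$. We first note that, for a planar tensor $S$ as in Lemma 3 supported in $Q$,

$$\chi(x_3)^2\operatorname{div}S(x')\ \text{ is carried in }Q\times I.\tag{3.2}$$

Indeed, apply Lemma 3 in a relatively compact open subset of $Q$. The pressure in (2.1) can be multiplied by a fixed cutoff and then mollified. This gives $V\in\mathcal V(Q)$ and $\pi\in C_c^\infty(Q)$ for which

$$\|N(V)+\nabla\pi-\operatorname{div}S\|_q+\|\pi\|_q+\|V\|_r+|\operatorname{supp}V|$$

is arbitrarily small. Use the velocity $\chi\,(V,0)$ and the pressure $\chi^2\pi$. The only new error is $(\chi^2)'\pi\,e_3$, which is small.

Now subtract $T_{33}I$ from $T$. The divergence then contains no $x_3$-derivative. Slicing in $x_3$, as in the proof of Lemma 2, reduces the matter to $T=\chi(x_3)^2T_0(x')$ and $G=Q\times I$, with a planar tensor $T_0$.

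Choose $0\le a\in C_c^\infty(Q)$ large on $\operatorname{supp}T_0$. Then $S=T_0+aI_2$ has the form required in Lemma 3, with the directions $e_1$, $e_2$ and $(e_1\pm e_2)/\sqrt2$. Moreover,

$$\operatorname{div}T+\nabla(\chi^2a)=\chi^2\operatorname{div}S+a\,(\chi^2)'e_3 .$$

Treat the first term by (3.2), with $|\operatorname{supp}V|$ small. In the second term, approximate $a$ in $L^q$ by a finite sum of products $a_i(x_1)b_i(x_2)^2$, $a_i\ge0$, supported in disjoint squares of $Q\setminus\operatorname{supp}V$. The resulting terms are

$$b_i(x_2)^2\operatorname{div}\big(a_i(x_1)\chi(x_3)^2e_3\otimes e_3\big).$$

Each is covered by (3.2), with the roles of $x_2$ and $x_3$ exchanged. All the velocities used have disjoint supports. ∎

**Proposition 1.** *Let $G\subset\mathbb R^3$ be bounded, open and connected. If $g\in L^q(G;\mathbb R^3)$ is orthogonal to all rigid motions, then $g$ is carried in $G$.*

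*Proof.* By approximation, we may assume that $g$ vanishes outside a compact connected subset of $G$. Take a fine cubic grid, and call the interior of a $6\times6\times6$ array of its cubes a *block*. The union $G'$ of the blocks meeting that compact set is connected and lies in $G$.

Give the cube with index $(i_1,i_2,i_3)$ the colour $k\in\{1,2,3\}$ if

$$i_1+i_2+i_3\equiv2k\ \text{ or }\ 2k+1\pmod6 .$$

Let $G_k$ be the intersection of $G'$ with the interior of the union of the closed cubes of colour $k$. The three sets $G_k$ are disjoint. By Lemma 4, every field

$$\nabla\pi+\operatorname{div}T^1+\operatorname{div}T^2+\operatorname{div}T^3\tag{3.3}$$

is carried in $G$, provided that $\pi\in C_c^\infty(G')$, that $T^k$ is smooth, symmetric and compactly supported in $G_k$, and that $T^k_{ik}=0$ for $i\ne k$.

The fields (3.3) form a linear space. By the Hahn-Banach theorem, it suffices to show that any $w\in L^{q'}(G';\mathbb R^3)$ annihilating them is a rigid motion. Such a $w$ is solenoidal in $G'$. In $G_k$ it satisfies

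$$\partial_1w_1=\partial_2w_2=\partial_3w_3=0,\qquad\partial_iw_j+\partial_jw_i=0\quad\text{for }\{i,j,k\}=\{1,2,3\}.$$

We claim that $\int w_1\partial_1\phi=0$ for all $\phi\in C_c^\infty(G')$. Cutting $\phi$ off near the grid planes normal to $e_2$ and $e_3$ changes this integral arbitrarily little. This proves the claim when $\phi$ vanishes near the planes normal to $e_1$, and the analogous statements hold for $w_2$ and $w_3$. A general $\phi$ may be assumed to vanish near the planes normal to $e_2$ and $e_3$. Then

$$\int w_1\partial_1\phi=-\int w_2\partial_2\phi-\int w_3\partial_3\phi=0 .$$

By symmetry, each $w_i$ is independent of $x_i$ on every block.

Consider $\gamma=\partial_2w_1+\partial_1w_2$ in one horizontal layer of cubes of a block. The distribution $\partial_1\gamma=\partial_1^2w_2$ does not depend on $x_2$. For any two consecutive values of $i_1$, some value of $i_2$ in the block gives two adjacent cubes of colour $3$, and $\gamma$ vanishes in the interior of their union. Hence $\partial_1\gamma=0$ in the whole layer, and likewise $\partial_2\gamma=0$. Since $\gamma$ vanishes on one cube, it vanishes in the layer. It involves no $x_3$-derivative, so it vanishes in the block.

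The other two shear strains are treated in the same way. Thus $w$ is a rigid motion on each block, and hence on $G'$. ∎

## 4. A SINGLE STREAM TUBE

Let $Y=[-\frac12,\frac12]^2$. A *tube* is a smooth embedding $\Phi:(\mathbb R/L\mathbb Z)\times Y\to\Omega$ with positive Jacobian. We use $(s,y)$ as coordinates on its image. Its flow with flux $m$ is

$$u_\Phi=\frac{m\,\partial_s\Phi}{\det\nabla\Phi}$$

on the image, and zero elsewhere. For $\chi\in C_c^\infty(\operatorname{int}Y)$, the field $\chi(y)u_\Phi$ belongs to $\mathcal V(\Omega)$.

**Lemma 5.** *Let $u\in\mathcal V(\Omega)$ and $z\in C_c^\infty(\Omega;\mathbb R^3)$ satisfy $E:=(z,u)>0$, and let $\varepsilon>0$. There is a cube $K\subset\Omega$, equal to $[0,d]\times dY$ in suitable Cartesian coordinates, with the following property. For every sufficiently small $m>0$ there are a tube $\Phi$ and a smooth field $\tilde z$ on its image such that*

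1. *$\|u_\Phi-u\|_r<\varepsilon$ and $|\tilde z-z|<\varepsilon$;*
2. *$\oint\tilde z\cdot\partial_s\Phi\,\mathrm ds=E/m$ for every $y\in Y$;*
3. *$\Phi(s,y)=(s,dy)$ for $0\le s\le d$.*

*Proof. Step 1: boxes.* Triangulate space by the barycentric subdivision of a fine cubic grid. Adjacent tetrahedra are then mirror images of each other. Let $\bar u$ be constant on each tetrahedron and have the same flux as $u$ through every face. This field is solenoidal, compactly supported in $\Omega$, and uniformly close to $u$. The constants $c,C$ below do not depend on the parameters $n$ and $m$.

Fix a large $n$, and shrink each tetrahedron about its incentre by the factor $1-1/n$. Every face splits into two parallel copies, which are the bases of a right prism. If the flux through the face is nonzero, cut this prism into $n^2$ congruent right triangular prisms, called *boxes*. Their heights and sides are of order $1/n$. The sign of the flux distinguishes the entrance base of a box from its exit base.

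Inside the shrunken tetrahedra, the straight streamlines of $\bar u$ carry a flux $m_{ij}\ge0$ from the exit of box $i$ to the entrance of box $j$. We have

$$\sum_jm_{ij}=\sum_jm_{ji}.$$

Narrow the boxes slightly, so that they become disjoint compact sets and less than the fraction $1/n$ of each $m_{ij}$ is lost.

Order the boxes cyclically. Join the exit of each box to the entrance of the next by disjoint smooth arcs in $\Omega$, which avoid the boxes and meet the bases perpendicularly. Let one arc run along the axis of a set $K'=[-d,2d]\times2dY$ that lies in $\Omega\setminus\operatorname{supp}\bar u$ and meets no other part of the arcs.

*Step 2: a closed curve.* Let $m$ be small relative to everything fixed so far, and put $\delta=\sqrt m$. Fill each shrunken tetrahedron on which $\bar u\ne0$ with square beams parallel to $\bar u$, each of flux $m$. Retain the beams that lead from an exit to an entrance and keep distance $\delta$ from the arcs. At least $(1-2/n)m_{ij}/m$ of them lead from box $i$ to box $j$.

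Write $(1-2/n)(m_{ij})/m$ as a sum of weighted cycles and round the weights down. This selects $(1-2/n)m_{ij}/m+o(1/m)$ beams for each pair $(i,j)$, in such a way that every box has as many incoming as outgoing beams. The axes of these beams and the arcs are the edges of a connected balanced directed graph. An Euler circuit of this graph prescribes, in each box, a bijection between two $c\delta$-separated sets of points on its bases.

We realize this bijection by polygonal paths, regarding the box as vertical. Lead the paths from both bases to the middle third of the box. On the way, contract the point sets homothetically into a square, and then move each point to the nearest node of a grid of mesh $c\delta$. In units of the mesh, take the entrance nodes $(a,b)$ in $\mathbb Z^2$ and the exit nodes $(a',b')$ in $(\mathbb Z+\frac12)^2$. Each grid has at most $k\le C/(n\delta)$ rows and columns.

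Each path shares its value of $b$ or of $a'$ with fewer than $2k$ others. We can therefore assign one of $2k$ equally spaced levels to each path, so that paths on the same level differ in both $b$ and $a'$. A path then proceeds as follows:

- It rises at $(a,b)$ to its level and runs through $(a,b+\frac14)$ to $(a'+\frac14,b+\frac14)$.
- It rises by half a level and runs through $(a'+\frac14,b')$ to $(a',b')$.
- It rises to the end.

Distinct paths stay $c\delta$ apart, their edges have length at least $c\delta$, and their turning angles are bounded away from $\pi$. Round all corners at the scale $c\delta$. We obtain one smooth closed curve $\gamma$ of length $L$, parametrized by arc length, with an embedded tubular neighbourhood of radius $c\delta$.

*Step 3: thickening.* Put

$$\Phi(s,y)=\gamma(s)+\rho(s)\big(y_1n_1(s)+y_2n_2(s)\big),$$

where $(n_1,n_2)$ is an orthonormal normal frame with $|n_i'|\le C/\delta$. Take $\rho=c\delta$, with $c$ small, except in two kinds of places:

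- On each selected beam, $\rho$ grows within distance $C\delta$ of its ends to $(1-1/n)$ times the side of the beam.
- In $K'$, $\rho$ grows to the value $d$, which it keeps on $[0,d]$.

We can arrange that $|\rho'|\le C$, and that the frame is constant and parallel to the sides of the beam, or of $K'$, wherever $\rho>c\delta$.

Then $\Phi$ is a tube, assertion 3 holds, and

$$|\partial_s\Phi|\le C,\qquad\det\nabla\Phi\ge\rho^2/2,\qquad|u_\Phi|\le C .$$

On $K'$ we have $\int|u_\Phi|^r\le Cm$. Outside $K'$, the field $u_\Phi$ equals $(1-1/n)^{-2}\bar u$ except on a set of measure $O(1/n)$. Hence $\|u_\Phi-u\|_r$ is as small as we like. Also $\frac12\|u\|_1\le mL\le C$. The lower bound comes from the beams, and the upper bound from the volume of the tube.

*Step 4: the work.* Put $e(y)=\oint z\cdot\partial_s\Phi\,\mathrm ds$. Then $(z,u_\Phi)=m\int_Ye\,\mathrm dy$. By Stokes' formula,

$$|\nabla e|\le C\|\operatorname{curl}z\|_\infty\oint\rho\,\mathrm ds\le C(\delta L+1).$$

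Therefore $me(y)=(z,u_\Phi)+O(\delta)$. Since $\gamma'\cdot\partial_s\Phi\ge\frac12$, there is a smooth function $\omega(y)$ for which $\tilde z=z+\omega(y)\gamma'(s)$ satisfies assertion 2. It obeys

$$|\omega|\le\frac{2|E-me|}{mL}\le\frac{4\|z\|_{r'}\|u_\Phi-u\|_r+O(\delta)}{\|u\|_1}.$$

This completes assertion 1. ∎

## 5. AN ENERGY SINK

The work gained along the tube must be dissipated. We accelerate the stream into a jet, interleave the jet with a weak surrounding current, and let viscosity mix the two. The next lemma does this in the coordinates $(t,y_1,y_2)$ of a slender channel, where only the axial equation matters.

**Lemma 6.** *Let $E,\varepsilon>0$. For every sufficiently small $m>0$ and every $\eta>0$ there exist*

- *a function $\chi\in C_c^\infty(\operatorname{int}Y;[0,1])$ with $|\{\chi\neq1\}|<\eta$;*
- *a smooth function $P(t)$, constant near $0$ and near $1$, with $P(0)-P(1)=E/m$;*
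- *a compact set $F$ consisting of $[0,t_1]\times Y'$ and $[t_2,1]\times Y'$, where $Y'\subset\operatorname{int}Y$ is a closed rectangle, joined by a neck in $[t_1,t_2]\times Y'$ diffeomorphic to a cube;*

*and, for all small $\tilde\mu>0$, smooth solenoidal fields $Z=(\theta,v_1,v_2)$ on $[0,1]\times Y$, supported in $F$, such that:*

1. *$Z=m\chi(y)e_1$ near $t=0$ and near $t=1$;*
2. *$\|\theta\|_2+\|\mathcal R\|_{L^q(F)}<\varepsilon$, where $\mathcal R:=Z\cdot\nabla\theta+P'-\tilde\mu\,\partial_{y_2}^2\theta$;*
3. *$Z$, $N(Z)$ and $\tilde\mu\nabla^2Z$ are bounded uniformly in $\tilde\mu$.*

*Proof. Step 1: normalization.* After an affine change of variables, we may work in $[0,7]\times[-3,3]\times[0,1]$. Given $B>0$ and a small $\delta>0$, put $V=(1+B/\delta)^{1/2}$. We shall construct fields with end speed $\delta/3$ and pressure drop $(V^2-1)/2=B/(2\delta)$. For $\delta$ small in terms of $B$, the left side of assertion 2 will be bounded by a constant $C_0$ depending only on $q$.

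This suffices. Multiply $Z$ and $\tilde\mu$ by a small number $\varkappa$, and $P$ by $\varkappa^2$. The bound becomes $C_0\varkappa$, the end speed becomes $m=\varkappa\delta/3$, and the drop equals $E/m$ if $B=6E/\varkappa^3$.

*Step 2: the form of the field.* We use labels $(t,\alpha,\beta)\in[0,7]\times[-3,3]\times[0,1]$. Given a large constant $A$, put $k=(A/\tilde\mu)^{1/2}$ and $\xi=k\beta$. Below we choose smooth functions $\ell(t)\ge1$, $c(\beta)$, $\Psi(t,\alpha)$, $\Lambda(t,\alpha,\xi)$ and $\Theta(t,\alpha,\xi)\in[1,V]$, the last two being $2\pi$-periodic in $\xi$. Define

$$\Xi=\Big(t,\ \ell\alpha,\ \int_0^\beta\frac{\mathrm d\beta'}{\Theta(t,\alpha,k\beta')}\Big),\qquad M=c\,(\Psi_\alpha,-\Psi_t,0)+(0,\partial_\beta,-\partial_\alpha)\big(k^{-1}c\Lambda\big).$$

The field $M$ is solenoidal and $\det\nabla\Xi=\ell/\Theta$. Hence $Z\circ\Xi:=(\Theta/\ell)\nabla\Xi\,M$ defines a solenoidal field, which we extend by zero. In the labels,

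$$\theta=\frac{\Theta c\Psi_\alpha}{\ell},\qquad Z\cdot\nabla=\frac\Theta\ell\,M\cdot\nabla_{t,\alpha,\beta},\qquad\partial_{y_2}=\Theta\,\partial_\beta .\tag{5.1}$$

The matrices $\nabla\Xi$ and $(\nabla\Xi)^{-1}$ and the field $M$ are bounded uniformly in $k$, together with their derivatives in $t$ and $\alpha$. Each $\beta$-derivative costs at most a factor $k$, while the third component of $M$ is $O(1/k)$. This proves assertion 3.

*Step 3: the profiles.* All cutoffs take values in $[0,1]$. All transitions in $t$ are constant near the ends of their intervals.

Let $c\in C_c^\infty(0,1)$ equal $1$ outside a small set. Let $\lambda\in C_c^\infty(-\delta,\delta)$ equal $1$ for $|\alpha|\le\delta-\delta'$, with $|\lambda'|\le2/\delta'$. Let $\lambda_0$ be supported in $\{|\alpha|<\delta-\delta'\}$ and equal $1$ for $|\alpha|\le\delta-2\delta'$. The supports of $c$ and $\lambda$ are taken to be intervals.

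Let $\ell=3/\delta$ near $t=0$ and $t=7$, let $\ell=1$ on $[1,6]$, and let $|(1/\ell)'|\le2$. Put

$$\Psi=\int_0^\alpha\lambda+\zeta(t)\Gamma(\alpha),\qquad\Gamma(\alpha)=\varphi(\alpha)\int_0^\alpha(1-\lambda).$$

Here $\varphi\in C_c^\infty(-3,3)$ equals $1$ on $[-2,2]$, and $\zeta\in C_c^\infty(2,6)$ equals $1$ on $[3,5]$. Thus $\Psi_\alpha=1$ for $3\le t\le5$ and $|\alpha|\le2$.

Let $S(t)$ increase from $1$ to $V$ on $[1,2]$ and be constant on either side. Put $P=-S^2/2$ and $\Theta_0=1+(V-1)\lambda_0$. Let $\Theta^*(\sigma,\alpha,\xi)$ be the $\xi$-periodic solution of

$$\partial_\sigma\Theta^*=\partial_\xi(\Theta^*\partial_\xi\Theta^*),\qquad\Theta^*|_{\sigma=0}=\Theta_0(\alpha+\sin\xi).\tag{5.2}$$

This equation is uniformly parabolic on the range $[1,V]$. Its solution stays in that range and is smooth in all variables [8]. It conserves its $\xi$-mean $\bar\Theta(\alpha)$. By the energy estimate and parabolic regularity, $\Theta^*-\bar\Theta$ and its $\xi$-derivatives decay exponentially in $\sigma$, uniformly in $\alpha$. Also $\Theta^*=1$ for $|\alpha|\ge1+\delta$.

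For a small $\tau>0$, define

$$\Theta=\begin{cases}1+(S(t)-1)\lambda_0(\alpha),&0\le t\le3,\\ \Theta_0(\alpha+\omega(t)\sin\xi),&3\le t\le3+\tau,\\ 1+\omega_1(t)\big(\Theta^*(\sigma(t),\alpha,\xi)-1\big),&3+\tau\le t\le7.\end{cases}$$

The function $\omega$ increases from $0$ to $1$ on $[3,3+\tau]$, and $\omega_1$ decreases from $1$ to $0$ on $[4,5]$. Further, $\sigma=0$ near $3+\tau$, $0\le\sigma'\le A$, and $\sigma'=A$ for $t\ge3+2\tau$. Finally, put

$$\Lambda=\omega'(t)\varphi_1(\alpha)\cos\xi,$$

where $\varphi_1\in C_c^\infty(-2,2)$ equals $1$ on $[-\frac32,\frac32]$.

Assertion 1 holds with $\chi=\lambda(\delta y_1/3)c(y_2)$. The cross-sections of $\operatorname{supp}Z$ lie in a closed interior rectangle $Y'$ independent of $k$. Let $F$ be the union of $([0,1]\cup[2,7])\times Y'$ and the neck $\Xi([1,2]\times\operatorname{supp}\lambda\times\operatorname{supp}c)$.

*Step 4: estimates.* The parameters are chosen in the order $\delta$, $\delta'$, $A$, $\tau$, $c$, and then $\tilde\mu\to0$. We omit terms that tend to zero uniformly in this last limit. They include the viscous term for $t\notin[3,5]$, where $Z$ does not depend on $k$. We compute $\mathcal R$ from (5.1).

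*On $[0,1]$ and $[6,7]$.* Here $\mathcal R=c^2\lambda^2\ell^{-1}(1/\ell)'$, so $|\mathcal R|\le2$.

*On $[1,2]$.* In the neck, $\mathcal R=c^2\lambda^2\Theta\Theta_t-SS'$. This vanishes where $c\lambda_0=1$. Elsewhere it is bounded in terms of $V$, on a set whose measure is as small as we like.

*On $[2,3]$ and $[5,6]$.* Where $|\alpha|\le\delta-\delta'$, we have $\Gamma=0$ and $\mathcal R=0$. Elsewhere $\Theta=1$ and

$$\mathcal R=c^2(\Psi_\alpha\Psi_{\alpha t}-\Psi_t\Psi_{\alpha\alpha}).$$

This is bounded by an absolute constant, because $|\Gamma\lambda'|\le2$.

*On $[3,5]$.* For $|\alpha|\ge2$ we have $\mathcal R=0$. For $|\alpha|\le2$,

$$\mathcal R=\Theta\Big(c^2\big(\Theta_t+\Lambda_\xi\Theta_\alpha-\Lambda_\alpha\Theta_\xi\big)-Ac\,\partial_\xi(\Theta\Theta_\xi)\Big).\tag{5.3}$$

The coefficient of $c^2$ vanishes identically on $[3,3+\tau]$. Hence $|\mathcal R|\le CA$ on $[3,3+2\tau]$, with $C$ independent of $\tau$ and $c$. This contribution is small for small $\tau$.

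On $[3+2\tau,4]$, equation (5.2) gives $\mathcal R=A(c^2-c)\Theta\,\partial_\xi(\Theta\Theta_\xi)$. This is small in $L^q$ if $\{c\ne1\}$ is small.

On $[4,5]$ we have $\sigma\ge A/2$, so that

$$|\mathcal R|\le C\bar\Theta(\bar\Theta-1)+o(1)\quad\text{as }A\to\infty,$$

with an absolute constant $C$. Moreover,

$$0\le\bar\Theta(\alpha)-1\le V\,\big|\{\xi\in[0,2\pi];\ |\alpha+\sin\xi|<\delta\}\big| .$$

The right side is at most $CV\sqrt\delta\le C\sqrt{1+B}$. For each $|\alpha|\ne1$ it is $O(V\delta)$, which tends to zero with $\delta$. By dominated convergence, $\bar\Theta(\bar\Theta-1)$ is small in $L^q$ for small $\delta$, uniformly in $\delta'$.

Finally, conservation of the mean gives

$$\|\theta\|_2^2\le C\int\Theta\,\mathrm dt\,\mathrm d\alpha\,\mathrm d\beta\le C(1+V\delta)\le2C .$$

Together these estimates give the bound $C_0$. ∎

## 6. THE LIMIT OF VANISHING VISCOSITY

**Theorem 1.** *Let $\Omega$ satisfy (1.1), let $1<r<2$ and $1<q<\infty$, and let $u\in L^r_{\rm DIV}(\Omega)$ and $z\in L^q(\Omega;\mathbb R^3)$. The following are equivalent.*

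1. *Either $q<r'$, or $q\ge r'$ and $(z,u)\ge0$.*
2. *There are solutions $(u_\mu,p_\mu,z_\mu)$ of (1.2), for $0<\mu\le1$, smooth on $\bar\Omega$ and with $u_\mu\in\mathcal V(\Omega)$, such that*
$$u_\mu\to u\ \text{ in }L^r,\qquad z_\mu\to z\ \text{ in }L^q\qquad\text{as }\mu\to0 .$$
3. *The same convergence holds for some solutions of (1.2) along some sequence $\mu\to0$.*

*If $q\ge r'$, any such sequence satisfies $\mu\|\nabla u_\mu\|_2^2\to(z,u)$.*

*Proof.* Clearly 2 implies 3. The identity (1.3) shows that 3 implies 1, and it gives the last assertion. It remains to prove that 1 implies 2.

*Step 1: reduction.* The pairs in $\mathcal V(\Omega)\times C_c^\infty(\Omega;\mathbb R^3)$ with $(z,u)>0$ are dense among those described in 1. For $q\ge r'$ this follows from the continuity of the product and a small perturbation. For $q<r'$, take a smooth pair and a nonzero $v\in\mathcal V(\mathbb R^3)$, and add

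$$\delta^{\epsilon-3/r}v\big((x-x_0)/\delta\big)\ \text{ to }u,\qquad\delta^{\epsilon-3/q}v\big((x-x_0)/\delta\big)\ \text{ to }z .$$

For small $\epsilon>0$, both increments tend to zero in norm, while $(z,u)\to\infty$.

So let $(u,z)$ be smooth with $E=(z,u)>0$, and let $\varepsilon>0$. By a diagonal argument, it suffices to find, for all small $\mu$, a smooth solution with $\|u_\mu-u\|_r+\|z_\mu-z\|_q\le C\varepsilon$.

*Step 2: the moving fluid.* Take the cube $K$ from Lemma 5. We write the rest of the proof for $d=1$. A dilation reduces the general case to this one; it changes $E$, $m$, $\mu$ and the norms by fixed factors, and every error introduced from now on can be made arbitrarily small.

Fix $m<\varepsilon$ so small that Lemmas 5 and 6 both apply. This gives $\Phi$ and $\tilde z$. Then apply Lemma 6 with an $\eta$ that is small in terms of $\Phi$.

Divide $Y$ into $n^3$ rectangles $Y_i$ of size $n^{-1}\times n^{-2}$, with centres $y^i$. Let $T_i:Y_i\to Y$ be the natural affine maps, and put $\chi_n=\chi\circ T_i$ on $Y_i$. With $\tilde\mu=n^4\mu$, define

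$$U=\begin{cases}(\theta,\ n^{-1}v_1,\ n^{-2}v_2)(s,T_iy)&\text{on }[0,1]\times Y_i\subset K,\\ \chi_n(y)\,u_\Phi&\text{outside }K.\end{cases}$$

Then $U\in\mathcal V(\Omega)$. For small $\eta$ and large $n$, we have $\|U-u\|_r\le C\varepsilon$.

The support of $U$ lies in a compact set $F_n$ that is independent of $\mu$. Its $i$-th component consists of the copy of $F$ in $[0,1]\times Y_i$ and of $\Phi([1,L]\times T_i^{-1}Y')$. Each component is homotopy equivalent to a circle. By Alexander duality $\mathbb R^3\setminus F_n$ is connected, and hence so is

$$G:=\Omega\setminus F_n .$$

*Step 3: its pressure.* Extend $P'$ by zero outside $[0,1]$, and put

$$g=\tilde z-N(u_\Phi)+P'(s)\nabla s$$

on the tube. The circulation of $N(u_\Phi)$ along each streamline is zero. The circulations of the other two terms are $E/m$ and $-E/m$. Hence there is a smooth function $p_0$ on the tube with $\partial_sp_0=g\cdot\partial_s\Phi$. For $y\in Y_i$, set

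$$p=p_0+\sum_{j=1}^2(y_j-y^i_j)\big(g\cdot\partial_{y_j}\Phi-\partial_{y_j}p_0\big).$$

Then $\nabla p=g+O(1/n)$. The set $F_n$ stays away from the lateral boundaries of the subtubes. We may therefore extend $p$ from a neighbourhood of $F_n$ to a function in $C_c^\infty(\Omega)$, independent of $\mu$.

Consider the residual $N(U)-\mu\Delta U+\nabla p-\tilde z$ on $F_n$. Outside $K$ it equals

$$(\chi_n^2-1)N(u_\Phi)-\mu\Delta U+O(1/n),$$

and $U$ does not depend on $\mu$ there. In $K$ we have $N(u_\Phi)=0$. In the variables of Lemma 6,

$$\mu\Delta=\tilde\mu\big(n^{-4}\partial_t^2+n^{-2}\partial_{y_1}^2+\partial_{y_2}^2\big).$$

By assertion 3 of that lemma, the residual in $K$ equals $\mathcal R(s,T_iy)\,e_1+O(1/n)$, uniformly for small $\tilde\mu$. Fixing $\eta$ small and then $n$ large, we obtain

$$\|N(U)-\mu\Delta U+\nabla p-z\|_{L^q(F_n)}\le C\varepsilon\qquad\text{for all small }\mu .\tag{6.1}$$

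*Step 4: the remaining load.* On $G$ we have $U=0$, and the load $z-\nabla p$ does not depend on $\mu$. If $\pi_0\in C^\infty(\bar\Omega)$ vanishes near $F_n$ and $w$ is a rigid motion, then

$$\int_G\nabla\pi_0\cdot w\,\mathrm dx=\int_{\partial\Omega}\pi_0\,w\cdot\mathbf n\,\mathrm dS,$$

where $\mathbf n$ is the outer normal. By (1.1), every linear functional on the six-dimensional space of rigid motions has this form. So we can choose $\pi_0$ such that $z-\nabla p-\nabla\pi_0$ is orthogonal on $G$ to all rigid motions.

Proposition 1 now gives $W\in\mathcal V(G)$ and $\pi\in C_c^\infty(G)$, independent of $\mu$, with

$$\|N(W)+\nabla(p+\pi_0+\pi)-z\|_{L^q(G)}+\|W\|_r<\varepsilon .\tag{6.2}$$

Put $u_\mu=U+W$ and $p_\mu=p+\pi_0+\pi$, and define $z_\mu$ by (1.2). The fields $U$ and $W$ have disjoint supports, and $\mu\Delta W\to0$ uniformly. Therefore (6.1) and (6.2) give the required estimate. ∎

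**Corollary 1.** *Let $h(x,v,s)=|v-u_{\rm d}(x)|^r+|s-z_{\rm d}(x)|^q$, with $u_{\rm d}\in L^r_{\rm DIV}(\Omega)$ and $z_{\rm d}\in L^q(\Omega;\mathbb R^3)$. Then $\inf(\mathcal P_\mu)\to0$ as $\mu\to0$ if and only if $q<r'$, or $q\ge r'$ and $(z_{\rm d},u_{\rm d})\ge0$. In particular, for $z_{\rm d}=0$ this holds for every target $u_{\rm d}$.*

**Remark 2.** The restriction $r<2$ is sharp. If $u_\mu\to u$ in $L^2$ and $z_\mu\to z$ in $L^1$, one can pass to the limit in (1.2). Then $u$ is a weak solution of the stationary Euler equations with force $z$. So for $r\ge2$ a pair $(u,0)$ can be a limit only if $u$ is a steady Euler flow.

## 7. RELAXED PROBLEM AND MAXIMUM PRINCIPLE

We now assume (1.4) and $q>r'$. The set $\{(z,u)\ge0\}$ found in Theorem 1 is not convex. It becomes convex when the state and the control are relaxed together by Young measures, for which we refer to [12].

Let $\mathcal Y$ be the set of Young measures $\nu=\{\nu_x\}_{x\in\Omega}$ on $\mathbb R^3\times\mathbb R^3$ with $\int_\Omega\int(|v|^r+|s|^q)\,\mathrm d\nu_x\,\mathrm dx<\infty$. For $\nu\in\mathcal Y$, put

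$$\bar u_\nu(x)=\int v\,\mathrm d\nu_x,\qquad E(\nu)=\int_\Omega\int s\cdot v\,\mathrm d\nu_x\,\mathrm dx .$$

The relaxed problem is

$$(\mathcal{RP})\qquad\begin{cases}\text{Minimize}&\bar J(\nu):=\displaystyle\int_\Omega\int h(x,v,s)\,\mathrm d\nu_x\,\mathrm dx\\ \text{subject to}&\nu\in\mathcal Y,\quad\bar u_\nu\in L^r_{\rm DIV}(\Omega),\quad E(\nu)\ge0.\end{cases}$$

Its cost and its constraints are linear in $\nu$.

**Proposition 2.** *Let (1.1) and (1.4) hold, with $1<r<2$ and $r'<q<\infty$. Then:*

1. *$(\mathcal{RP})$ has a solution.*
2. *$\inf(\mathcal P_\mu)\ge\min(\mathcal{RP})$ for every $\mu>0$, and $\inf(\mathcal P_\mu)\to\min(\mathcal{RP})$ as $\mu\to0$.*
3. *A measure $\nu$ solves $(\mathcal{RP})$ if and only if it is generated by pairs $(u_k,z_k)$ admissible for $(\mathcal P_{\mu_k})$, with $\mu_k\to0$ and $J(u_k,z_k)\to\min(\mathcal{RP})$.*

*Proof.* By (1.3), every pair admissible for $(\mathcal P_\mu)$ gives a Dirac measure admissible for $(\mathcal{RP})$. This proves the inequality in 2.

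By (1.4), a sequence of admissible measures with bounded cost has bounded moments, and hence a narrowly convergent subsequence. The integrands $v$ and $s\cdot v$ are uniformly integrable along it, because $r>1$ and $1/r+1/q<1$. So the constraints pass to the limit, and $\bar J$ is lower semicontinuous. This proves 1 and the "if" part of 3.

For the remaining assertions, it suffices to generate a given admissible $\nu$ by pairs $(u_k,z_k)\in\mathcal V(\Omega)\times L^\infty$ satisfying

$$(z_k,u_k)\ge0,\qquad J(u_k,z_k)\to\bar J(\nu).$$

Indeed, $J$ is continuous on $L^r\times L^q$, so Theorem 1 and a diagonal argument then finish the proof.

Mixing $\nu$ with a small multiple of an admissible measure of positive power, we may assume $E(\nu)>0$. Represent $\nu_x$ as the law of

$$\omega\mapsto\big(\bar u_\nu(x)+v(x,\omega),\ s(x,\omega)\big),\qquad\omega\in(0,1),\qquad\int_0^1v\,\mathrm d\omega=0 .$$

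The functionals $\bar J$ and $E$ are continuous under approximation of $\bar u_\nu$ and $v$ in $L^r$ and of $s$ in $L^q$. We may therefore assume that $\bar u_\nu\in\mathcal V(\Omega)$. We may also assume that $(v,s)$ takes finitely many values, is independent of $x$ on each of finitely many cubes, and vanishes elsewhere.

On such a cube we use the standard lamination, cf. [4]. Two values $v_1,v_2$ with mean zero are produced, outside a set of small measure, by the curl of a localized plane wave whose wave vector is orthogonal to $v_1-v_2$. More values are obtained by repeating this on small cubes where the preceding wave is constant. Add the resulting fields to $\bar u_\nu$, and give $z_k$ the corresponding values of $s$. These pairs are uniformly bounded and generate $\nu$. Hence $J(u_k,z_k)\to\bar J(\nu)$ and $(z_k,u_k)\to E(\nu)>0$. ∎

For $\lambda\ge0$ and $\pi\in W^{1,r'}(\Omega)$, define the Hamiltonian

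$$\mathcal H_{\lambda,\pi}(x,v,s):=\lambda\,v\cdot s+\nabla\pi(x)\cdot v-h(x,v,s).\tag{7.1}$$

**Theorem 2.** *Under the assumptions of Proposition 2, an admissible $\nu$ solves $(\mathcal{RP})$ if and only if there are $\lambda\ge0$ and $\pi\in W^{1,r'}(\Omega)$ such that $\lambda E(\nu)=0$ and*

$$\int\mathcal H_{\lambda,\pi}(x,v,s)\,\mathrm d\nu_x=\max_{(v,s)\in\mathbb R^3\times\mathbb R^3}\mathcal H_{\lambda,\pi}(x,v,s)\qquad\text{for a.a. }x\in\Omega .\tag{7.2}$$

*Proof.* Gradients annihilate $L^r_{\rm DIV}(\Omega)$. Hence, for every admissible $\nu'$,

$$\int_\Omega\int\mathcal H_{\lambda,\pi}\,\mathrm d\nu'_x\,\mathrm dx=\lambda E(\nu')-\bar J(\nu').\tag{7.3}$$

If the stated conditions hold, then $-\bar J(\nu)\ge\lambda E(\nu')-\bar J(\nu')\ge-\bar J(\nu')$. So $\nu$ is optimal.

Conversely, for $(e,\tau)\in L^r(\Omega;\mathbb R^3)\times\mathbb R$ put

$$\phi(e,\tau)=\inf\big\{\bar J(\nu');\ \nu'\in\mathcal Y,\ \bar u_{\nu'}\in e+L^r_{\rm DIV}(\Omega),\ E(\nu')\ge\tau\big\}.$$

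This function is convex and bounded below. It is bounded above near the origin, as is seen from the measures $\frac12\delta_{(e+e_1,e_1)}+\frac12\delta_{(e-e_1,-e_1)}$, whose power is $|\Omega|$. So it has a subgradient $(\zeta,\lambda)$ at the origin.

Monotonicity in $\tau$ gives $\lambda\ge0$. Invariance under $L^r_{\rm DIV}(\Omega)$ shows that $\zeta$ annihilates this space, so $\zeta=\nabla\pi$ with $\pi\in W^{1,r'}(\Omega)$ by [5, Chapter III]. The subgradient inequality at $(\bar u_{\nu'},E(\nu'))$ reads

$$\int_\Omega\int\mathcal H_{\lambda,\pi}\,\mathrm d\nu'_x\,\mathrm dx\le-\min(\mathcal{RP})\qquad\text{for all }\nu'\in\mathcal Y .$$

By (1.4) and $1/r+1/q<1$, the maximum in (7.2) is attained, and a measurable selection of maximizers belongs to $L^r\times L^q$. Therefore

$$\int_\Omega\max\mathcal H_{\lambda,\pi}\,\mathrm dx\le-\min(\mathcal{RP}).$$

For an optimal $\nu$, comparison with (7.3) forces both $\lambda E(\nu)=0$ and (7.2). ∎

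**Remark 3.** In [10], the Hamiltonian contains an adjoint state that solves the adjoint of the linearized Navier-Stokes system, and sufficiency rests on the smallness of its gradient. In (7.1) the role of the adjoint state is played by $\lambda v$, a multiple of the velocity itself. No adjoint equation has to be solved, and no smallness is required.
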